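\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ma}{\mathbf{M}_\alpha}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Eedge}{\mathcal{E}_{\mathrm{edge}}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dtr}{detour}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}

\title[Transport multi-paths with a prescribed plan]{Sharp scaling laws for transport multi-paths with a prescribed plan}
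\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 90B06}
\keywords{ramified transportation, capacity constraint, transport multi-path, mailing problem, transfer, scaling law}

\begin{document}

\begin{abstract}
We study ramified transportation with a small capacity $c$ when a transport plan $\pi$ prescribes who goes where. Let $m\ge2$ and $1-1/m<\alpha<1$, and let $\pi$ be a probability measure on $[0,1]^m\times[0,1]^m$. The excess is the amount by which the normalized optimal $\mathbf M_\alpha$-cost exceeds the mean straight-line distance. Suppose that each particle may ride in at most $k$ components of a transport multi-path, and that $\pi$ has a nonzero absolutely continuous part. We prove that for each fixed $k$ the excess has exact order $c^{1/D_k}$, where $D_k$ is explicit and decreases from $2m$ to $m$. In the plane the exponents are $\frac14,\frac25,\frac7{16},\frac8{17},\dots$. For such plans, the threshold number of rides for reaching an excess $O(c^{1/m})$ is asymptotic to $2\log\log(1/c)/\log\frac{m+1}{m-1}$. When the capacity is imposed only on edges, the excess is $O(c^{1/m})$ for every plan, and this order is exact if the two marginals have different absolutely continuous parts.
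\end{abstract}

\maketitle

\section{Introduction}

Ramified, or branched, transportation describes networks in which it pays to move mass together. Carrying a mass $w$ along an edge $e$ costs $w^\alpha\Hone(e)$ with $\alpha<1$. The model goes back to Gilbert \cite{gilbert}. Its extension to general measures is due to Xia \cite{xia2003} and to Maddalena, Solimini and Morel \cite{msm}. In Xia's formulation, a transport path from $\mu^-$ to $\mu^+$ is a rectifiable $1$-current $T$ with $\partial T=\mu^+-\mu^-$. If $T$ has density $\theta$, its cost is
\[
\Ma(T)=\int\theta^\alpha\,d\Hone .
\]
When the particles are passengers or parcels, each has its own destination. One then prescribes a transport plan $\pi$ with marginals $\mu^\pm$ and asks for a path compatible with it. This is the \emph{mailing}, or \emph{who goes where}, problem; see \cite{book,mailing}.

Xia and Sun \cite{multipath} added a capacity $c>0$ to ramified transportation. Their first formulation requires every edge to have weight at most $c$. They observed that its admissible class is not compact, since parallel edges can merge in the limit. They therefore passed to \emph{transport multi-paths} $(T_1,T_2,\dots)$. Here each component carries a total mass at most $c$, and the cost is $\sum_i\Ma(T_i)$. They proved existence for $\alpha>1-1/m$ and studied the compatibility of optimal components with transport maps.

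The two formulations differ in what they allow a particle to do. Under an edge constraint it may change its travelling companions at every vertex. In a multi-path it stays in one component for its whole trip. The purpose of this article is to determine how much that restriction costs when the plan is prescribed, and how much is recovered by each transfer between components.

Throughout, $m\ge2$, $\alpha\in(1-1/m,1)$ and $Q=[0,1]^m$. We consider the following two problems, whose precise definitions are in \S2.

\begin{problem}[Edge capacity]\label{pb:edge}
Minimize $\Ma(T)$ among transport paths that carry $\pi$ without cancellation and have density at most $c$.
\end{problem}

\begin{problem}[Multi-paths with $k$ stages]\label{pb:k}
Minimize $\sum_i\Ma(T_i)$ among families of components, each carrying a total mass at most $c$, that together carry $\pi$ with at most $k$ successive rides for each particle.
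\end{problem}

Thus $k-1$ transfers are allowed, and $k=1$ gives the multi-paths of \cite{multipath} with a prescribed plan. Since $c^{1-\alpha}\theta^\alpha\ge\theta$ for $\theta\le c$, both costs, after multiplication by $c^{1-\alpha}$, are at least
\[
J(\pi):=\int|x-y|\,d\pi(x,y).
\]
This is the cost of an ideal system in which all particles move straight and all edges are full. We define the \emph{excess} by
\begin{align*}
\Eedge(\pi,c)&:=c^{1-\alpha}\inf(\text{Problem \ref{pb:edge}})-J(\pi),\\
\EE_k(\pi,c)&:=c^{1-\alpha}\inf(\text{Problem \ref{pb:k}})-J(\pi).
\end{align*}

\begin{example}
The following heuristic shows why transfers matter. Let $m=2$, let $\pi$ have a density, and aim at an excess $\epsilon$. Without transfers, particles that ride together should have origins within distance $\epsilon$, and likewise destinations. This requires about $\epsilon^{-4}$ components. Only $1/c$ components can be filled, so $\epsilon\approx c^{1/4}$.

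Now allow one transfer, at a hub halfway along the trip. A sideways displacement of size $\sqrt\epsilon$ lengthens the trip by only about $\epsilon$, so $\epsilon^{-1/2}$ hubs suffice. Joining each hub to each square of side $\epsilon$ requires $\epsilon^{-5/2}$ components, and now $\epsilon\approx c^{2/5}$.
\end{example}

Our main result gives the exact exponent for every $k$ and every dimension. Put
\begin{equation}\label{eq:Dk}
q:=\frac{m+1}{m-1},\qquad
\lambda_k:=\begin{cases}q^j-1,&k=2j,\\ \left(1+\frac1m\right)q^j-1,&k=2j+1,\end{cases}
\qquad D_k:=m+\frac1{\lambda_k}.
\end{equation}
Then $D_1=2m$, $D_2=(3m-1)/2$, and $D_k$ decreases strictly to $m$. Absolute continuity always refers to Lebesgue measure. In the next three theorems, $\pi$ is a probability measure on $Q\times Q$ with marginals $\mu^-$ and $\mu^+$.

\begin{theorem}\label{thm:k}
Let $k\ge1$ and $0<c\le1$.
\begin{itemize}
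\item[(a)] For every $\pi$, we have $\EE_k(\pi,c)\le Ck\,c^{1/D_k}$, where $C=C(m,\alpha)$.
\item[(b)] If $\pi$ has a nonzero absolutely continuous part, then
\[
\EE_k(\pi,c)\ge\frac{1}{C'k}\,c^{1/D_k},\qquad C'=C'(m,\alpha,\pi).
\]
\end{itemize}
\end{theorem}

The edge capacity problem attains the limiting exponent, however complicated the plan is.

\begin{theorem}\label{thm:edge}\leavevmode
\begin{itemize}
\item[(a)] For every $\pi$ and $0<c\le1$, we have $\Eedge(\pi,c)\le C(m,\alpha)\,c^{1/m}$.
\item[(b)] If the absolutely continuous parts of $\mu^-$ and $\mu^+$ are different, then
\[
\liminf_{c\to0}\ c^{-1/m}\min\Big\{\Eedge(\pi,c),\ \inf_k\EE_k(\pi,c)\Big\}>0 .
\]
\end{itemize}
\end{theorem}

When both lower bounds apply, the excess of a multi-path without transfers is therefore comparable to the \emph{square root} of the excess under an edge constraint. Each transfer improves the exponent, but no fixed number of transfers closes the gap. The last theorem says how many are needed.

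\begin{theorem}\label{thm:threshold}
Let $0<\delta<2$, and let $k(c)$ be a positive integer for each small $c$.
\begin{itemize}
\item[(a)] If $k(c)\ge(2+\delta)\log\log(1/c)/\log q$, then $\EE_{k(c)}(\pi,c)\le C(m,\alpha,\delta)\,c^{1/m}$ for every $\pi$ and all sufficiently small $c$.
\item[(b)] If $k(c)\le(2-\delta)\log\log(1/c)/\log q$ and $\pi$ has a nonzero absolutely continuous part, then $c^{-1/m}\EE_{k(c)}(\pi,c)\to\infty$ as $c\to0$.
\end{itemize}
\end{theorem}

These results concern orders of magnitude; we do not identify limiting constants. We also leave open the exact order of $\Eedge$ when the hypothesis of Theorem \ref{thm:edge}(b) fails, for instance when $\mu^-=\mu^+$.

Several earlier works are related to ours. In branched transport without capacities or a prescribed plan, Brancolini and Wirth \cite{bw} found scaling laws for the excess over the Wasserstein distance as $\alpha\to1$. Pegon and Petrache \cite{pp} obtained the asymptotics of branched quantization. For vehicle routing from one depot, the splitting of the cost into a straight-line term and a local term appears in Haimovich and Rinnooy Kan \cite{hrk}, and Rhee \cite{rhee} found the second-order term for random customers and fixed capacity. Daganzo \cite{daganzo} studied transshipment in many-to-many logistics by approximate formulas. Worst-case ratios between dial-a-ride tours with and without transfers are studied in \cite{cr,ghnr}. To our knowledge, the exponents \eqref{eq:Dk}, the bound of Theorem \ref{thm:edge}(a) for arbitrary plans, and the threshold of Theorem \ref{thm:threshold} are new.

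We use three known ideas. The first is the dyadic tree of \cite{xia2003}. The second is to place auxiliary points on hyperplanes at a square-root spacing, as in the Steiner trees of Solomon \cite{solomon} and the Steiner spanners of Le and Solomon \cite{ls}. The third is that a segment can serve only those almost straight routes that are nearly aligned with it, as in the lower bounds of \cite{ak,ls,bt}. The capacity adds a difficulty that spanners do not have: a partly filled edge is charged for its empty space along its whole length. We overcome it by a rounding procedure that fills every component between hubs \emph{exactly}, for an arbitrary plan, without adding transfers.

In \S2 we fix the definitions. In \S3 we construct the multi-paths and prove part (a) of each theorem; the key step is Lemma \ref{lem:step}. In \S4 we prove the lower bounds. In \S5 we look more closely at one stage, and show that plans induced by Lipschitz maps reach the order $c^{1/m}$ without any transfer.

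\section{Preliminaries}

We write $\|\sigma\|$ for the mass of a measure, $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. A \emph{plan} is a finite Borel measure on $\R^m\times\R^m$. Unless stated otherwise, $C$ denotes a constant depending only on $m$ and $\alpha$.

\subsection{Concepts in geometric measure theory}

A rectifiable $1$-current $T=(M,\theta,\xi)$ is given by a countably $1$-rectifiable Borel set $M$, a positive real density $\theta$ and an orientation $\xi$. Its mass is $\mathbf M(T)=\int_M\theta\,d\Hone$.

We need two standard facts (see \cite[\S12 and \S28]{simon}). Let $\mathbf M(T)+\mathbf M(\partial T)<\infty$ and $z\in\R^m$. The slicing formula says that for almost every $r>0$,
\begin{equation}\label{eq:slice}
\partial T(B_r(z))=\sum_{y\in M\cap\partial B_r(z)}\pm\,\theta(y),
\end{equation}
where the sum converges absolutely and the signs are determined by $\xi$. The coarea formula gives, for Borel $f\ge0$ and $R>0$,
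\begin{equation}\label{eq:coarea}
\int_0^{R}\sum_{y\in M\cap\partial B_r(z)}f(y)\,dr\le\int_{M\cap B_R(z)}f\,d\Hone .
\end{equation}

Let $\Gamma$ be the space of eventually constant $1$-Lipschitz curves $\gamma:[0,\infty)\to\R^m$. We denote the end points of $\gamma$ by $p_0(\gamma)$ and $p_\infty(\gamma)$, its image by $\im\gamma$, its length by $\len\gamma$, and the current of integration along $\gamma$ by $I_\gamma$.

\subsection{Routings and multi-paths with transfers}

\begin{definition}
A finite Borel measure $\eta$ on $\Gamma$ is a \emph{routing} of a plan $\sigma$ if $(p_0,p_\infty)_\#\eta=\sigma$, the current $T_\eta:=\int I_\gamma\,d\eta$ is rectifiable, and
\begin{equation}\label{eq:nocancel}
\mathbf M(T_\eta)=\int\Hone(\im\gamma)\,d\eta=\int\len\gamma\,d\eta<\infty .
\end{equation}
Its excess is $\ex(\eta):=\Ma(T_\eta)-J(\sigma)$.
\end{definition}

Thus $(T_\eta,\sigma)$ is a compatible pair in the sense of \cite{decomposition,multipath}. Condition \eqref{eq:nocancel} is the no-cancellation condition of a good decomposition. Some such condition is needed, since otherwise particles travelling in opposite directions could cancel each other at no cost.

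In Problem \ref{pb:edge}, the competitors are the currents $T_\eta$ with density at most $c$ almost everywhere, where $\eta$ is a routing of $\pi$. The competitors in Problem \ref{pb:k} are as follows. We call $v=(v_0,\dots,v_k)\in(\R^m)^{k+1}$ an \emph{itinerary}, call the pairs $(v_{s-1},v_s)$ its \emph{legs}, and put
\[
\dtr(v):=\sum_{s=1}^k|v_{s-1}-v_s|-|v_0-v_k| .
\]

\begin{definition}
A \emph{$k$-stage multi-path} for $\pi$ with capacity $c$ consists of a measure $P$ on $(\R^m)^{k+1}$ and countably many routings $\eta_i$ of plans $\sigma_i$, such that
\[
(v_0,v_k)_\#P=\pi,\qquad\sum_i\sigma_i=\sum_{s=1}^k(v_{s-1},v_s)_\#P,\qquad\|\sigma_i\|\le c .
\]
Its cost is $\sum_i\Ma(T_{\eta_i})$.
\end{definition}

A component may carry particles that are at different stages of their trips. Legs of length zero can be carried by constant curves at no cost, so $\EE_k$ is nonincreasing in $k$. Dividing all masses by $c$ gives
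\begin{equation}\label{eq:scaling}
\EE_k(\pi,c)=c\,\EE_k(\pi/c,1),\qquad\Eedge(\pi,c)=c\,\Eedge(\pi/c,1).
\end{equation}
We shall therefore work with capacity $1$ and total mass $N=1/c\ge1$.

\begin{lemma}\label{lem:density}
Let $\eta$ be a routing with $T_\eta=(M,\theta,\xi)$. Then $\eta$-almost every $\gamma$ satisfies $\len\gamma=\Hone(\im\gamma)$ and $\Hone(\im\gamma\setminus M)=0$, and
\begin{equation}\label{eq:theta}
\theta(z)=\eta(\{\gamma:z\in\im\gamma\})\quad\text{for $\Hone$-a.e. }z\in M.
\end{equation}
If $\theta\le1$, in particular if $\|\eta\|\le1$, then
\begin{equation}\label{eq:ex}
\ex(\eta)\ge(1-\alpha)\int_M\theta(1-\theta)\,d\Hone+\int\big(\len\gamma-|p_0(\gamma)-p_\infty(\gamma)|\big)\,d\eta .
\end{equation}
\end{lemma}

\begin{proof}
Since $\len\gamma\ge\Hone(\im\gamma)$, condition \eqref{eq:nocancel} forces equality almost everywhere. For such curves, the mass measure of $I_\gamma$ is at most $\Hone|_{\im\gamma}$. Hence $\theta\,\Hone|_M\le\int\Hone|_{\im\gamma}\,d\eta$. These two measures have the same finite mass, so they are equal. Evaluating them on $\R^m\setminus M$ gives the second assertion, and Fubini's theorem on $M$ gives \eqref{eq:theta}. Finally, by convexity $\theta^{\alpha-1}\ge1+(1-\alpha)(1-\theta)$. Multiplying by $\theta$, integrating and using \eqref{eq:nocancel} gives \eqref{eq:ex}.
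\end{proof}

For a $k$-stage multi-path with capacity $1$ and finite cost, we therefore have
\begin{equation}\label{eq:total}
\sum_i\Ma(T_{\eta_i})-J(\pi)=\int\dtr\,dP+\sum_i\ex(\eta_i),
\end{equation}
and all terms on the right are nonnegative.

\section{Construction of efficient multi-paths}

\subsection{Schedules}

We first reduce the upper bounds to a problem of grouping mass. A \emph{bundle} is a plan $\sigma$ on $Q\times Q$ with $0<\|\sigma\|\le1$. It is \emph{full} if $\|\sigma\|=1$. Its \emph{defect} is
\[
\dfc(\sigma):=\begin{cases}\diam\spt\sigma,&\|\sigma\|=1,\\ \diam\spt\sigma+\max_{(x,y)\in\spt\sigma}|x-y|,&\|\sigma\|<1.\end{cases}
\]
In particular, a unit Dirac mass has defect zero.

\begin{definition}
A \emph{$k$-stage schedule} for a plan $\pi$ is a measure $P$ on $Q^{k+1}$ with $(v_0,v_k)_\#P=\pi$, together with a decomposition of each $(v_{s-1},v_s)_\#P$ into finitely many bundles and a measure carried by the diagonal. Its \emph{defect} is $\int\dtr\,dP$ plus the sum of the defects of all its bundles.
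\end{definition}

\begin{lemma}\label{lem:realize}
If $\pi$ has a $k$-stage schedule with defect $\Delta$, then $\EE_k(\pi,1)\le C\Delta$ and $\Eedge(\pi,1)\le C\Delta$.
\end{lemma}

\begin{proof}
Let $\sigma$ be one of the bundles, let $r=\diam\spt\sigma$, and fix $(x_0,y_0)\in\spt\sigma$. If $r>0$, subdivide dyadically the half-open cube with center $x_0$ and side $3r$. For $(x,y)\in\spt\sigma$, let $x_n$ be the center of the cube of generation $n$ that contains $x$. Define $y_n$ in the same way around $y_0$. Send the particle $(x,y)$ along the polygonal route
\[
\cdots\to x_2\to x_1\to x_0\to y_0\to y_1\to y_2\to\cdots ,
\]
which goes from $x$ to $y$ and has finite length. If $r=0$ we use only the middle edge, and if $x_0=y_0$ we omit that edge.

This defines a countable directed graph with weights $w(e)\le1$. On each side, generation $n$ has $2^{mn}$ edges, of length at most $C2^{-n}r$ and of total weight at most $1$. By concavity, and since $m(1-\alpha)<1$,
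\[
\sum_ew(e)^\alpha\Hone(e)\le|x_0-y_0|+Cr\sum_{n\ge1}2^{-n}2^{mn(1-\alpha)}\le J(\sigma)+C\dfc(\sigma).
\]
In the last step we used $|x_0-y_0|\le J(\sigma)+2r$ if $\sigma$ is full, and $|x_0-y_0|\le\dfc(\sigma)$ otherwise.

Do this for every bundle of every stage, and regard all the resulting edges as distinct. There are countably many of them. Given $\zeta>0$, replace each edge by a circular arc with the same end points that is at most $1+\zeta$ times as long, choosing the radii pairwise distinct. Two of these arcs meet in at most two points. Each route uses an arc at most once, and always in its given direction. Hence the routes of $\sigma$, parametrized by arc length, form a routing $\eta_\sigma$ of $\sigma$, with density $w(e)$ on the arc replacing $e$. Carry the diagonal parts by constant curves. We obtain a $k$-stage multi-path of cost at most
\[
(1+\zeta)\sum_\sigma\big(J(\sigma)+C\dfc(\sigma)\big)\le(1+\zeta)\big(J(\pi)+C\Delta\big).
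\]

For Problem \ref{pb:edge}, take an itinerary distributed according to $P$. Assign its $s$-th leg to one of the pieces of $(v_{s-1},v_s)_\#P$, with probabilities given by the Radon--Nikodym densities of those pieces, and concatenate the $k$ routes. Different stages use different arcs. The result is thus a routing of $\pi$ with current $\sum_\sigma T_{\eta_\sigma}$. It has density at most $1$ almost everywhere and the same cost as before. Let $\zeta\to0$.
\end{proof}

\begin{lemma}\label{lem:group}
Let $d>1$, and let $\nu$ be a measure of integer mass $n$ on a Euclidean space. Suppose that, for every integer $i\ge1$, $\nu$ is carried by a union of at most $i$ Borel sets of diameter at most $Li^{-1/d}$. Then $\nu$ is a sum of $n$ probability measures $\nu_i$ with
\[
\sum_i\diam\spt\nu_i\le\frac d{d-1}\,L\,n^{1-1/d}.
\]
The hypothesis holds with $L=2\sqrt d\,R$ if $\nu$ is carried by a $d$-dimensional cube of side $R$.
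\end{lemma}

\begin{proof}
For $i=n\ge1$, one of the covering sets has mass at least $1$. Remove from $\nu$ a probability measure carried by that set, and repeat with $n-1$ in place of $n$. The diameters add up to at most $L\sum_{i\le n}i^{-1/d}$, which gives the bound. For the last assertion, divide the cube into $\lfloor i^{1/d}\rfloor^d$ equal cubes.
\end{proof}

We shall also use the following operation. Let $\sigma$ be a plan, and let a Borel map with finitely many values assign a \emph{label} to each point. On a fiber of mass $w>0$, multiply $\sigma$ by $\lfloor w\rfloor/w$. We call the resulting plan the \emph{integer part} of $\sigma$, and the rest the \emph{remainder}. The integer part has integer mass on every fiber. The remainder has mass less than $1$ on every fiber, so its total mass is at most the number of labels.

\subsection{Hubs}

Fix a power of two $\epsilon\le1$ and a parameter $\beta\in[0,\frac1{4m}]$. We use $\beta=0$ for Theorem \ref{thm:k}, and $\beta>0$ to make the detours summable when there are many stages. Put
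\[
a:=\frac{(m-1)(1+\beta)}2,\qquad b:=m-a,\qquad\kappa:=b-a=1-(m-1)\beta .
\]
Then
\begin{equation}\label{eq:exponents}
a\ge\frac12,\qquad b\ge\frac54,\qquad\frac34\le\kappa\le1,\qquad\frac am-\kappa\Big(1-\frac1m\Big)\le-\frac18 .
\end{equation}
These inequalities make all constants below independent of $\beta$. Note that $b/a=q$ when $\beta=0$.

A \emph{scale} is a number $t\in\{1,2,4,\dots,1/\epsilon\}$. Let $r_t:=\epsilon t$, and let $w_t$ be the largest power of two not exceeding $\epsilon t^{(1-\beta)/2}$. The set of \emph{hubs of scale $t$} is
\[
H_t:=\{h\in Q\cap w_t\Z^m:\ \text{some coordinate of $h$ lies in }r_t\Z\}.
\]
Thus $H_1=Q\cap\epsilon\Z^m$, and $H_u\subseteq H_t$ for $t\le u$. If $t\le u$ and $Q'$ is a coordinate cube of side at most $24r_u$, then
\begin{equation}\label{eq:count}
\#(H_t\cap Q')\le C\,\frac{r_u}{r_t}\Big(\frac{r_u}{w_t}\Big)^{m-1}\le Cu^mt^{-b}.
\end{equation}
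Taking $u=1/\epsilon$ gives
\begin{equation}\label{eq:countall}
\#H_t\le C\epsilon^{-m}t^{-b}.
\end{equation}

\begin{lemma}\label{lem:hub}
Let $x,y\in Q$, and suppose that $|x-y|_\infty\ge3r_t$ or $y\in H_t$. Then there is $h=h_t(x,y)\in H_t$, a Borel function of $(x,y)$, with
\[
|x-h|_\infty\le3r_t,\qquad\dtr(x,h,y)\le m\epsilon t^{-\beta}.
\]
\end{lemma}

\begin{proof}
If $|x-y|_\infty<3r_t$, take $h=y$. Otherwise let $i$ be the first index with $|x_i-y_i|=|x-y|_\infty$. Let $z$ be the point of the segment from $x$ to $y$ with $z_i\in r_t\Z$ and $r_t\le|z_i-x_i|<2r_t$. Round the other coordinates of $z$ down to $w_t\Z$ to obtain $h$. Then $|x-h|_\infty\le2r_t+w_t\le3r_t$.

Apply the inequality
\[
|U+V|\le|U|+\frac{U\cdot V}{|U|}+\frac{|V|^2}{2|U|}
\]
with $V=h-z$, first to $U=z-x$ and then to $U=z-y$. The linear terms cancel, and $|U|\ge r_t$ in both cases. Hence the detour is at most $mw_t^2/r_t\le m\epsilon t^{-\beta}$.
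\end{proof}

\subsection{Transport to hubs}

\begin{definition}
A \emph{hub system} is a family $(\sigma_t)$ of plans indexed by the scales, such that $\sigma_t$ is carried by
\[
\{(x,h)\in Q\times H_t:\ |x-h|_\infty\le9r_t\}
\]
and $\sigma_t(Q\times\{h\})$ is an integer for every $h\in H_t$. It has \emph{type} $(K,A)$ if
\[
\sum_t\|\sigma_t\|\le K\epsilon^{-m},\qquad\|\sigma_t\|\le At^{-\kappa}\epsilon^{-m}\quad\text{for }t\ge2 .
\]
\end{definition}

The number $A$ controls how much mass is attached to distant hubs. One extra stage, made only of full straight components, replaces $A$ by a power smaller than one.

\begin{lemma}\label{lem:step}
Let $(\sigma_u)$ be a hub system of type $(K,A)$. There are measures $P_{u,t}$, $t\le u$, on triples $(x,h',h)\in Q^3$ with the following properties.
\begin{itemize}
\item[(1)] The $(x,h)$-marginal of $\sum_tP_{u,t}$ is $\sigma_u$.
\item[(2)] The $(h',h)$-marginal of each $P_{u,t}$ is a finite sum of unit Dirac masses.
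\item[(3)] Under $P_{u,u}$ we have $h'=h$. Under $P_{u,t}$ with $t<u$ we have $\dtr(x,h',h)\le m\epsilon t^{-\beta}$.
\item[(4)] The $(x,h')$-marginals $\sigma'_t$ of $\sum_uP_{u,t}$ form a hub system of type $(K,C_0A^{a/b})$, where $C_0=C_0(m)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $u$ and set $\rho_1:=\sigma_u$. For the scales $t<u$, in increasing order, give the point $(x,h)$ the label $(h_t(x,h),h)$. This is defined because $h\in H_u\subseteq H_t$. Let $P_{u,t}$ be the image of the integer part of $\rho_t$ under $(x,h)\mapsto(x,h_t(x,h),h)$, and let $\rho_{2t}$ be the remainder. At the end, let $P_{u,u}$ be the image of $\rho_u$ under $(x,h)\mapsto(x,h,h)$.

Properties (1) and (3) hold by construction, and so does (2) for $t<u$. For each $h$, we started with an integer mass on $Q\times\{h\}$ and removed only integer masses from it. So (2) holds for $t=u$ as well. By (2) and Lemma \ref{lem:hub}, $(\sigma'_t)$ is a hub system. Its total mass is unchanged.

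It remains to bound $\|\sigma'_t\|$ for $t\ge2$. Let $u\ge t$. The measure $\rho_t$ is the remainder left at scale $t/2$. The labels used there are pairs $(h',h)\in H_{t/2}\times H_u$ with $|h-h'|_\infty\le12r_u$. By \eqref{eq:count} and \eqref{eq:countall}, their number is at most
\[
C\epsilon^{-m}u^{-b}\cdot u^mt^{-b}=C\epsilon^{-m}u^at^{-b}.
\]
Since also $\|P_{u,t}\|\le\|\rho_t\|\le\|\sigma_u\|$, we get
\[
\|\sigma'_t\|\le C\epsilon^{-m}\sum_{u\ge t}\min\{u^at^{-b},\ Au^{-\kappa}\}.
\]
Because $a+\kappa=b$, the two expressions agree at $u_0=A^{1/b}t$. Summing the geometric series on both sides of $u_0$ gives
\[
\|\sigma'_t\|\le C\epsilon^{-m}u_0^at^{-b}=C\epsilon^{-m}A^{a/b}t^{-\kappa}.\qedhere
\]
\end{proof}

Below we set $1/\beta=\infty$ when $\beta=0$.

\begin{proposition}\label{prop:oneside}
Let $j\ge1$ and $K,C_1\ge1$. Let $(\sigma_t)$ be a hub system of type $(K,A)$ with $A\le C_1K^{(b/a)^j}$. Then $\sum_t\sigma_t$ has a $j$-stage schedule with defect at most
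\[
C(m,C_1)\min\{j,1/\beta\}\,K\epsilon^{1-m}.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:step} $j-1$ times. By (1), each application gives a probability kernel that assigns a new hub and a new scale to a particle with given origin, hub and scale. Composing these kernels gives a measure on itineraries
\[
(x,\ h^{(j-1)},\ \dots,\ h^{(1)},\ h^{(0)}),
\]
where $(x,h^{(0)})$ is distributed according to $\sum_t\sigma_t$. The detour of such an itinerary equals $\sum_{i=1}^{j-1}\dtr(x,h^{(i)},h^{(i-1)})$. By (3), a term is nonzero only if the scale strictly decreases at that step, and it is then at most $m\epsilon t^{-\beta}$, where $t$ is the new scale. So each detour is at most
\[
m\epsilon\min\Big\{j,\sum_tt^{-\beta}\Big\}\le C\epsilon\min\{j,1/\beta\}.
\]
The total mass is at most $K\epsilon^{-m}$, so the detours satisfy the required bound. By (2), every stage except the first splits into bundles of defect zero.

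The first legs form a hub system $(\tilde\sigma_t)$ of type $(K,\tilde A)$, where
\[
\tilde A\le C_0^{1/(1-a/b)}A^{(a/b)^{j-1}}\le CK^{b/a}.
\]
Here and in the rest of the proof, $C$ may depend on $C_1$. Put $t_0:=K^{1/a}\ge1$, so that $K^{b/a}=Kt_0^\kappa$. For every scale $t$, including $t=1$,
\begin{equation}\label{eq:knee}
\|\tilde\sigma_t\|\le CK\epsilon^{-m}\min\{1,(t_0/t)^\kappa\}.
\end{equation}
For $h\in H_t$, the restriction of $\tilde\sigma_t$ to $Q\times\{h\}$ has an integer mass $n_h$ and is carried by an $m$-dimensional cube of side $18r_t$. Split it into full bundles by Lemma \ref{lem:group}. By H\"older's inequality and \eqref{eq:countall}, the defects at scale $t$ add up to at most
\[
Cr_t\sum_{h\in H_t}n_h^{1-1/m}\le Cr_t(\#H_t)^{1/m}\|\tilde\sigma_t\|^{1-1/m}\le Ct^{a/m}\|\tilde\sigma_t\|^{1-1/m}.
\]
Insert \eqref{eq:knee}. The resulting terms increase geometrically up to $t_0$, and by the last inequality in \eqref{eq:exponents} they decrease geometrically after $t_0$. Their sum is at most $Ct_0^{a/m}(K\epsilon^{-m})^{1-1/m}=CK\epsilon^{1-m}$.
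\end{proof}

\subsection{The upper bounds}

We now cut each trip in the middle and apply Proposition \ref{prop:oneside} to both halves.

\begin{proposition}\label{prop:twosides}
Let $\pi$ be a plan on $Q\times Q$ of mass $N=K\epsilon^{-m}$ with $K\ge1$, and let $j\ge1$.
\begin{itemize}
\item[(1)] If $K/\epsilon\le K^{(b/a)^j}$, then $\pi$ has a $2j$-stage schedule with defect at most $C\min\{j,1/\beta\}N\epsilon$.
\item[(2)] If $\beta=0$ and $(K/\epsilon)^{m/(m+1)}\le K^{q^j}$, then $\pi$ has a $(2j+1)$-stage schedule with defect at most $CjN\epsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
We give each trip $(x,y)$ a scale $t$ and a central hub $z\in H_t$. If $|x-y|_\infty\ge3\epsilon$, let $t$ be the largest scale with $3r_t\le|x-y|_\infty$, and let $z=h_t(x,y)$. Otherwise let $t=1$, and obtain $z$ by rounding $x$ down to $\epsilon\Z^m$. In both cases $|x-y|_\infty<6r_t$, and
\[
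|x-z|_\infty\le9r_t,\qquad|y-z|_\infty\le9r_t,\qquad\dtr(x,z,y)\le C\epsilon .
\]

(1) For each $t$, restrict $\pi$ to the trips of scale $t$ and label them by $z$. The remainder consists of at most $\#H_t$ bundles, each of defect at most $Cr_t$. We carry them directly, with itineraries $(x,y,\dots,y)$. Since $b\ge5/4$, their total defect is at most
\begin{equation}\label{eq:direct}
C\sum_t\epsilon t\cdot\epsilon^{-m}t^{-b}\le C\epsilon^{1-m}\le CN\epsilon .
\end{equation}

The images of the integer parts under $(x,y)\mapsto(x,z)$ form a hub system. So do their images under $(x,y)\mapsto(y,z)$. Both have type $(K,K/\epsilon)$, because $t^\kappa\le1/\epsilon$. Proposition \ref{prop:oneside} gives a $j$-stage schedule for each. Given $(x,z,y)$, choose an itinerary from the first schedule conditionally on $(x,z)$, and follow it by the reverse of an itinerary from the second schedule, chosen conditionally on $(y,z)$. The legs in each stage have the same distribution as in the corresponding schedule, up to reversal. So the two defects add, and passing through $z$ adds at most $CN\epsilon$.

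(2) Set $\rho_1:=\pi$ and treat the scales in increasing order. At step $t$, the measure $\rho_t$ is carried by the trips of scale at least $t$. We split it into two parts.

Its restriction to the trips of scale exactly $t$ is treated as in (1). The remainder is carried directly, and the integer part is given the two hubs $h=h'=z$.

On the other trips we have $|x-y|_\infty\ge6r_t$. Put $h=h_t(x,y)$. Then $|y-h|_\infty\ge3r_t$, so we may put $h'=h_t(y,h)$, and $\dtr(x,h,h',y)\le2m\epsilon$. Label these trips by $(h,h')$. The integer part is given the hubs $h$ and $h'$, and the remainder is $\rho_{2t}$.

Every trip has been treated once the last scale is reached. The directly carried bundles satisfy \eqref{eq:direct}. For the remaining mass, the middle legs $(h,h')$ form a sum of unit Dirac masses. The pairs $(x,h)$ and the pairs $(y,h')$, indexed by the step at which they were chosen, form two hub systems. For $t\ge2$, the mass of either system at scale $t$ is at most
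\begin{align*}
\|\rho_t\|\le\min\{N,(\#H_{t/2})^2\}&\le C\epsilon^{-m}\min\{K,\ \epsilon^{-m}t^{-(m+1)}\}\\
&\le C\epsilon^{-m}(K/\epsilon)^{m/(m+1)}\,t^{-1}.
\end{align*}
Here we used $2b=m+1$ and $\min\{U,V\}\le U^{m/(m+1)}V^{1/(m+1)}$. Since $\kappa=1$, both systems have type $(K,CK^{q^j})$. Apply Proposition \ref{prop:oneside} and join the itineraries as in (1), with the middle leg as one more stage.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}(a)]
Let $N=1/c$. By \eqref{eq:scaling} and Lemma \ref{lem:realize}, it suffices to find a $k$-stage schedule for $N\pi$ with defect at most $CkN^{1-1/D_k}$.

For $k=1$, apply Lemma \ref{lem:group} to $\lfloor N\rfloor\pi$ with $d=2m$. What is left is at most one bundle, of defect at most $C$.

For $k\ge2$, take $\beta=0$, and let $\epsilon$ be the power of two with $N^{-1/D_k}\le\epsilon<2N^{-1/D_k}$. Then $\epsilon\le1$ and $K:=N\epsilon^m\ge\epsilon^{-1/\lambda_k}\ge1$. Hence $K/\epsilon\le K^{1+\lambda_k}$. By \eqref{eq:Dk}, this is the hypothesis of Proposition \ref{prop:twosides}(1) when $k=2j$, and of Proposition \ref{prop:twosides}(2) when $k=2j+1$. The defect is at most $CkN\epsilon$, as required.
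\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:edge}(a) and \ref{thm:threshold}(a)]
If $N=1/c<2$, the one-stage schedule above has defect at most $C$. Let $N\ge2$ and $\beta\in(0,\frac1{4m}]$. Choose a power of two $\epsilon\le1$ such that $K:=N\epsilon^m$ lies in $[2,2^{m+1})$. Then $1/\epsilon\le N\le K^{\log_2N}$. So Proposition \ref{prop:twosides}(1) applies to $N\pi$ whenever
\begin{equation}\label{eq:j}
(b/a)^j\ge1+\log_2N .
\end{equation}
For such $j$, Lemma \ref{lem:realize} and \eqref{eq:scaling} give
\[
\max\{\Eedge(\pi,c),\ \EE_{2j}(\pi,c)\}\le C\beta^{-1}c^{1/m}.
\]
Taking $\beta=\frac1{4m}$ proves Theorem \ref{thm:edge}(a).

Since $b/a\to q$ as $\beta\to0$, we can also choose $\beta=\beta(m,\delta)$ with $(1+\delta/2)\log(b/a)>\log q$. Then $j=\lfloor k(c)/2\rfloor$ satisfies \eqref{eq:j} for all small $c$. As $\EE_k$ is nonincreasing in $k$, this proves Theorem \ref{thm:threshold}(a).
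\end{proof}

\section{Lower bounds for the excess}

\subsection{Components with small excess}

A component may be an arbitrary branched network. We first show that, up to an error controlled by its excess, it behaves like a single segment. For a finite set $E\subset\R^m\times\R^m$, define
\[
g_E(x,y):=\min\Big(\{|x-y|\}\cup\big\{|x-x'|+|y-y'|:(x',y')\in E\big\}\Big).
\]

\begin{lemma}\label{lem:component}
Let $\eta$ be a routing of a plan $\sigma$ with $\|\sigma\|\le1$. There is a set $E$, which is empty if $\|\sigma\|\le1/2$ and has at most two elements otherwise, such that
\[
\int g_E\,d\sigma\le\frac{20}{1-\alpha}\ex(\eta).
\]
\end{lemma}

\begin{proof}
If $\|\sigma\|\le1/2$, then $\theta\le1/2$, and \eqref{eq:ex} gives $J(\sigma)\le\mathbf M(T_\eta)\le\frac2{1-\alpha}\ex(\eta)$.

Suppose that $\|\sigma\|>1/2$. We consider only curves whose length equals the measure of their image. For curves $\gamma$ from $x$ to $y$ and $\gamma'$ from $x'$ to $y'$, put
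\[
\Phi(\gamma,\gamma'):=\Hone(\im\gamma\setminus\im\gamma')+\Hone(\im\gamma'\setminus\im\gamma)+\len\gamma'-|x'-y'| .
\]
By Lemma \ref{lem:density} and Fubini's theorem,
\[
\iint\Hone(\im\gamma\setminus\im\gamma')\,d\eta\,d\eta=\int_M\theta(\|\eta\|-\theta)\,d\Hone\le\int_M\theta(1-\theta)\,d\Hone .
\]
Thus $\iint\Phi\,d\eta\,d\eta\le\frac2{1-\alpha}\ex(\eta)$, and we can fix $\gamma'$ with $\int\Phi(\gamma,\gamma')\,d\eta(\gamma)\le\frac4{1-\alpha}\ex(\eta)$. Let $E=\{(x',y'),(y',x')\}$. It suffices to show that $g_E(x,y)\le5\Phi$ for each $\gamma$, where $\Phi=\Phi(\gamma,\gamma')$.

If the two images are disjoint, then $|x-y|\le\len\gamma\le\Phi$. Otherwise, let $z$ and $\tilde z$ be the first and last points of $\gamma'$ that lie in $\im\gamma$. The parts of $\gamma'$ before $z$ and after $\tilde z$ avoid $\im\gamma$, so $|x'-z|\le\Phi$ and $|y'-\tilde z|\le\Phi$. Moreover $\len\gamma'\ge\len\gamma-\Hone(\im\gamma\setminus\im\gamma')$, which gives $|x'-y'|\ge\len\gamma-\Phi$. Therefore
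\[
|z-\tilde z|\ge\len\gamma-3\Phi .
\]
If $\gamma$ visits $z$ no later than $\tilde z$, it follows that $|x-z|+|\tilde z-y|\le3\Phi$, and so $|x-x'|+|y-y'|\le5\Phi$. In the other case, $|x-y'|+|y-x'|\le5\Phi$ in the same way.
\end{proof}

For an itinerary $v=(v_0,\dots,v_k)$, put
\[
F_E(v):=\dtr(v)+\sum_{s=1}^kg_E(v_{s-1},v_s).
\]
Consider a $k$-stage multi-path with capacity $1$ and finite cost, for a plan of mass $N$. Let $Z$ denote the quantity \eqref{eq:total}. The components have total mass $kN$, so at most $2kN$ of them have mass greater than $1/2$. Let $E$ be the union of the sets given by Lemma \ref{lem:component}. Then
\begin{equation}\label{eq:reduction}
\#E\le4kN,\qquad\int F_E\,dP\le\frac{20}{1-\alpha}\,Z .
\end{equation}

\subsection{The trips served by finitely many segments}

\begin{proposition}\label{prop:served}
Let $E\subset\R^m\times\R^m$ be finite, let $\ell,\epsilon\in(0,1]$, and put $\tau:=\ell\epsilon/3$. Consider the pairs $(x,y)\in Q\times Q$ with $|x-y|\ge\ell$ that are joined by an itinerary $v$ with $k$ legs and $F_E(v)\le\tau$. They lie in a Borel set of Lebesgue measure at most
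\[
C(m,\ell)\,k\,\#E\,\epsilon^{D_k}.
\]
\end{proposition}

\begin{proof}
Put $K:=\epsilon^{-1/\lambda_k}\ge1$, so that $\epsilon^{D_k}=\epsilon^m/K$. Choose $K_0=K_0(m)$ with $K_0^{q-1}\ge8$ and $K_0^{1/m}\ge6$. Let $(x,y)$ and $v$ be as in the statement.

\emph{Step 1: the case $K\le K_0$.} Since $|x-y|>\tau$, the function $g_E$ cannot equal the length on every leg. Consider the first leg on which it is smaller, and a pair $(x',y')\in E$ attaining the minimum there. The triangle inequality gives $|x-x'|\le F_E(v)\le\tau$. So $x$ lies in one of $\#E$ balls of radius $\tau$, and the measure is at most $C\,\#E\,\epsilon^m\le CK_0\,\#E\,\epsilon^{D_k}$.

From now on we assume that $K>K_0$.

\emph{Step 2: a long leg locates the trip.} Suppose that a leg $(v_{s-1},v_s)$ has length greater than $\tau$. Then there is $(x',y')\in E$ with
\[
|v_{s-1}-x'|+|v_s-y'|\le\tau .
\]
In particular $x'\ne y'$, and $\dtr(x,x',y',y)\le3\tau$. Let $\Lambda$ be the line through $x'$ and $y'$. We claim that
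\begin{equation}\label{eq:line}
\begin{split}
\dist(x,\Lambda)^2&\le6\tau|x-x'|\Big(1+\frac{|x-x'|}{|x'-y'|}\Big),\\
\dist(y,\Lambda)^2&\le6\tau|y-y'|\Big(1+\frac{|y-y'|}{|x'-y'|}\Big).
\end{split}
\end{equation}
Indeed, let $\phi$ be the angle between $U=x'-x$ and $V=y'-x'$; we may assume $U\neq0$. We have $|U|+|V|-|U+V|\le3\tau$, and so
\[
2|U||V|(1-\cos\phi)=(|U|+|V|)^2-|U+V|^2\le6\tau(|U|+|V|).
\]
Since $\dist(x,\Lambda)^2=|U|^2\sin^2\phi\le2|U|^2(1-\cos\phi)$, the first inequality follows. The second is symmetric.

\emph{Step 3: three alternatives.} Let $j=\lfloor k/2\rfloor$ and
\[
R_i:=\tau K^{q^i-1},\qquad0\le i\le j .
\]
Then $R_0=\tau$ and $R_{i+1}\ge8R_i$. If $k=2j$, then $R_j=\ell/3$. If $k=2j+1$, then $R_j=\frac\ell3K^{-q^j/m}\le\ell/18$. At least one of the following holds:
\begin{itemize}
\item[(i)] for some $0\le i<j$, $|x-v_i|\le R_i$ and $|x-v_{i+1}|>R_{i+1}$;
\item[(ii)] for some $0\le i<j$, $|y-v_{k-i}|\le R_i$ and $|y-v_{k-i-1}|>R_{i+1}$;
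\item[(iii)] $k=2j+1$, $|x-v_j|\le R_j$ and $|y-v_{j+1}|\le R_j$.
\end{itemize}
For if (i) and (ii) fail, induction gives $|x-v_j|\le R_j$ and $|y-v_{k-j}|\le R_j$. When $k$ is even this contradicts $|x-y|\ge\ell$, and when $k$ is odd it is (iii).

\emph{Step 4: volumes.} In case (i), apply Step 2 to the leg $(v_i,v_{i+1})$. We have
\[
|x-x'|\le2R_i\le R_{i+1}/2\le|x'-y'|,\qquad|y-y'|\le\sqrt m+1 .
\]
By \eqref{eq:line}, $x$ lies in a cylinder around $\Lambda$, centered at $x'$, of length $4R_i$ and radius $C\sqrt{\tau R_i}$. Also, $y\in Q$ lies within distance $C\sqrt{\tau/R_{i+1}}$ of $\Lambda$. For fixed $i$ and $(x',y')$, these conditions define a set of measure at most
\[
CR_i\,(\tau R_i)^{\frac{m-1}2}\Big(\frac\tau{R_{i+1}}\Big)^{\frac{m-1}2}
=C\tau^mK^{\frac{m+1}2(q^i-1)-\frac{m-1}2(q^{i+1}-1)}=\frac{C\tau^m}K .
\]
Case (ii) is symmetric.

In case (iii), apply Step 2 to the leg $(v_j,v_{j+1})$. Both $|x-x'|$ and $|y-y'|$ are at most $2R_j\le|x'-y'|$. So each of $x$ and $y$ lies in a cylinder of length $4R_j$ and radius $C\sqrt{\tau R_j}$ determined by $(x',y')$. The product of these cylinders has measure at most
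\[
C\tau^{2m}K^{(m+1)(q^j-1)}\le\frac{C\epsilon^m}K,
\]
because $\epsilon^{-m}=K^{m\lambda_k}=K^{(m+1)q^j-m}$.

For each element of $E$ we have found $k$ Borel sets, each of measure at most $C\epsilon^{D_k}$. Together they contain all the pairs in question.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}(b)]
The diagonal is Lebesgue negligible. Hence there are $\rho>0$, $\ell\in(0,1]$ and a Borel set $G\subseteq Q\times Q$ of Lebesgue measure $|G|>0$, such that $\pi\ge\rho\,\mathcal L^{2m}|_G$ and $|x-y|\ge\ell$ on $G$.

Let $N=1/c$. Take any $k$-stage multi-path for $N\pi$ with capacity $1$ and finite cost, and let $Z$ and $E$ be as in \eqref{eq:reduction}. Apply Proposition \ref{prop:served} with
\[
\epsilon:=\Big(\frac\zeta{k^2N}\Big)^{1/D_k},\qquad\zeta:=\min\Big\{1,\frac{|G|}{8C(m,\ell)}\Big\}.
\]
The resulting Borel set $S$ has measure at most $|G|/2$. Every itinerary whose pair of end points lies in $G\setminus S$ has $F_E>\ell\epsilon/3$. These itineraries have $P$-mass at least $N\rho|G|/2$. By \eqref{eq:reduction},
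\[
Z\ge\frac{(1-\alpha)\,\ell\rho|G|}{120}\,N\epsilon .
\]
Since $D_k\ge2$, we have $\epsilon\ge\sqrt\zeta\,k^{-1}N^{-1/D_k}$. The result follows from \eqref{eq:scaling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
For $k=k(c)$ we have $\lambda_k\le2q^{k/2}\le2(\log(1/c))^{1-\delta/2}$. Also
\[
\frac1m-\frac1{D_k}=\frac1{m(m\lambda_k+1)} .
\]
So for small $c$, Theorem \ref{thm:k}(b) gives
\[
c^{-1/m}\EE_k(\pi,c)\ge\frac1{C'k}\exp\Big(\frac{(\log(1/c))^{\delta/2}}{3m^2}\Big).
\]
This tends to infinity, because $k=O(\log\log(1/c))$.
\end{proof}

\subsection{Arbitrarily many transfers}

The last obstruction is arithmetic. Full edges can bring only an integer net mass into a ball.

\begin{proof}[Proof of Theorem \ref{thm:edge}(b)]
Let $N=1/c$. Take a competitor of finite cost for $N\pi$ with capacity $1$, in either problem and with any number of stages. Let $T_i=(M_i,\theta_i,\xi_i)$ be its components; in Problem \ref{pb:edge} there is only one. We may assume $\theta_i\le1$ everywhere. Let $Z$ be the cost minus $J(N\pi)$. Then
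\[
\sum_i\partial T_i=\nu_N:=N(\mu^+-\mu^-),
\]
with convergence in total variation. For $\theta\in[0,1]$ we have $\dist(\theta,\Z)\le2\theta(1-\theta)$. So \eqref{eq:ex} and \eqref{eq:total} give
\[
\sum_i\int_{M_i}\dist(\theta_i,\Z)\,d\Hone\le\frac{2Z}{1-\alpha}.
\]

Put $R:=N^{-1/m}$. The function $\dist(\cdot,\Z)$ is even, continuous and subadditive. Hence \eqref{eq:slice} and \eqref{eq:coarea} imply, for every $z\in\R^m$,
\[
\int_R^{2R}\dist\big(\nu_N(B_r(z)),\Z\big)\,dr\le\sum_i\int_{M_i\cap B_{2R}(z)}\dist(\theta_i,\Z)\,d\Hone .
\]
Integrate in $z$ and substitute $r=sR$. This yields
\begin{equation}\label{eq:mod}
\int_{\R^m}\int_1^2\dist\big(\nu_N(B_{sR}(z)),\Z\big)\,ds\,dz\le CR^{m-1}Z=C\,c^{-1/m}\cdot cZ .
\end{equation}
The left side does not depend on the competitor.

Let $f$ be the density of the absolutely continuous part of $\mu^+-\mu^-$, and let $\omega_m$ be the volume of the unit ball. By the differentiation theorem for measures, $\nu_N(B_{sR}(z))\to\omega_ms^mf(z)$ as $N\to\infty$, for almost every $z$ and every $s$. By Fatou's lemma, the lower limit of the left side of \eqref{eq:mod} is at least
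\[
\int_{\R^m}\int_1^2\dist\big(\omega_ms^mf(z),\Z\big)\,ds\,dz .
\]
The inner integral is positive wherever $f(z)\ne0$, and this happens on a set of positive measure. We conclude by \eqref{eq:scaling}.
\end{proof}

\section{Case study: a single stage}

For multi-paths without transfers, the same lemmas show that the exponent is governed by the dimension of the plan.

\begin{proposition}\label{prop:dimension}
Let $\pi$ be a probability measure on $Q\times Q$, and let $d>1$, $L>0$ and $0<c\le1$.
\begin{itemize}
\item[(1)] Suppose that, for every $i\ge1$, $\spt\pi$ is covered by at most $i$ Borel sets of diameter at most $Li^{-1/d}$. Then $\EE_1(\pi,c)\le C'c^{1/d}$.
\item[(2)] Suppose that $\pi$ is not carried by the diagonal, and gives mass at most $Lr^d$ to every closed ball of radius $r$ in $\R^{2m}$. Then $\EE_1(\pi,c)\ge c^{1/d}/C'$.
\end{itemize}
In both cases $C'$ does not depend on $c$.
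\end{proposition}

\begin{proof}
Let $N=1/c$. For (1), apply Lemma \ref{lem:group} to $\lfloor N\rfloor\pi$, put the rest of $N\pi$ in one bundle, and use Lemma \ref{lem:realize} and \eqref{eq:scaling}.

For (2), choose $\ell,\rho>0$ with $\pi(\{|x-y|\ge\ell\})\ge2\rho$. Choose $\zeta\in(0,\ell)$ with $4L\zeta^d\le\rho$, and put $\tau=\zeta N^{-1/d}$. Given a one-stage multi-path for $N\pi$ of finite cost, take $E$ and $Z$ as in \eqref{eq:reduction}. The set where $|x-y|\ge\ell$ and $g_E\le\tau$ is covered by at most $4N$ closed balls of radius $\tau$. So it has $\pi$-measure at most $\rho$. Hence $\frac{20}{1-\alpha}Z\ge N\rho\tau$, and \eqref{eq:scaling} finishes the proof.
\end{proof}

\begin{example}
Let $\mu^-$ have a bounded density, and let $\varphi:Q\to Q$ be a Lipschitz map that is not $\mu^-$-almost everywhere the identity. The plan $\pi_\varphi=(id\times\varphi)_\#\mu^-$ satisfies both hypotheses of Proposition \ref{prop:dimension} with $d=m$. So $\EE_1(\pi_\varphi,c)$ has exact order $c^{1/m}$.
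\end{example}

\begin{example}
Let $m=2$, and let $\mu^-$ and $\mu^+$ be the uniform probability measures on two disjoint squares in $Q$ that are translates of each other. If the plan is induced by the translation, then $\Eedge$ and all the $\EE_k$ have order $c^{1/2}$ as $c\to0$, by the previous example and Theorem \ref{thm:edge}. If the plan is $\mu^-\otimes\mu^+$, the exponents of $c$ are instead as follows.
\[
\begin{array}{c|cccccc|c}
&\EE_1&\EE_2&\EE_3&\EE_4&\EE_5&\cdots&\Eedge\\\hline
\text{exponent}&1/4&2/5&7/16&8/17&25/52&\cdots&1/2
\end{array}
\]
For this plan, the threshold number of stages for reaching the order $c^{1/2}$ is asymptotic to $2\log_3\log(1/c)$, in the sense of Theorem \ref{thm:threshold}.
\end{example}

\end{document}
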